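\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\net}{\mathcal{S}}
\newcommand{\game}{\mathcal{G}}
\newcommand{\SW}{\mathit{SW}}
\newcommand{\eps}{\varepsilon}
\newcommand{\defn}[1]{\textbf{\emph{#1}}}

\title{A Braess Paradox with Unique Equilibria\\ in Social Networks, and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Apt, Markakis and Simon showed that offering one more product to one agent of a social network can start a chain of selfish moves that ends in a worse equilibrium. We ask whether it can make \emph{all} equilibria worse. Source nodes have a constant equilibrium payoff, so the question concerns the other agents, the consumers. We construct a network with three products, three source nodes and five consumers in which the Nash equilibrium is unique before and after the addition, even in mixed strategies, and every consumer loses. Three products and three source nodes are necessary. In a second such network every consumer loses almost $1/2$, which is optimal when the incoming weights of each node sum to at most $1$. The paradox does not extend to correlated equilibria: from any initial mixed Nash equilibrium, some consumer loses nothing in some correlated equilibrium of the new game. Finally, in networks without source nodes, with at most $n\ge4$ agents and $k\ge2$ products, one addition can reduce the best equilibrium welfare by a factor arbitrarily close to $\min\{k,\lfloor n/2\rfloor\}$, and by no more. This holds for pure, mixed and correlated equilibria alike.
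\end{abstract}

\section{Introduction}

In the paradox of Braess \cite{Bra68} a new road makes every driver slower. Much of its force comes from the fact that the equilibrium travel time is unique, both before and after the road is built. The drivers have not failed to find a good equilibrium. There is none left to find.

Apt, Markakis and Simon \cite{AMS13} discovered counterparts of this paradox in the social networks of \cite{AM11}, using the games of \cite{SA15}. In these games agents choose products and benefit from agreeing with their neighbours. They call a network vulnerable if the addition of one product at one node lets an improvement path lead from some Nash equilibrium to a worse one. They asked whether all improvement paths can leave all agents strictly worse off, and proved that two products do not suffice. Apt and Simon \cite{AS13} found such an example in a variant of the model in which agents may not abstain. Raskin and Nikitenkov \cite{RN16} then settled the original question by a construction with three products, which also yields arbitrarily large relative losses.

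All these results concern the equilibrium that is \emph{reached} from a chosen starting point. The network of \cite{RN16}, for instance, has no source nodes. As we shall see, each agent therefore still has an equilibrium of the new game in which he loses nothing. One may suspect that this is unavoidable when agents gain from joining the crowd, so that the paradoxes are only a matter of equilibrium selection.

We determine how far the paradox can be freed from equilibrium selection. First, it can hold in the sense of Braess. There is a network whose game has exactly one mixed Nash equilibrium before a product is added and exactly one afterwards, and every agent other than the source nodes, whose equilibrium payoff is constant, is worse off in the second. All improvement paths in both games are finite. We show that such a paradox needs three products and three source nodes, and that the supremum of the loss it can inflict on all non-source agents at once is $1/2$.

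Second, the paradox ends at the correlated equilibria of Aumann \cite{Aum74}. Take any mixed Nash equilibrium of the old game and any product used in it by non-source agents. Then one of these users is at least as well off in some correlated equilibrium of the new game. This follows from a result about all games with the join the crowd property. It separates these games from congestion games, where a harmful new road can be a strictly dominant strategy. The gains from correlation were studied in \cite{AMT08} and recently in \cite{RSY26}, and correlated equilibria that resist coalitions in monotone congestion games in \cite{RT06}. Our guarantee is of a different form, as it protects one member of each of several prescribed groups.

Third, without source nodes the best equilibrium can still deteriorate, and we compute by how much. With $n$ agents and $k$ products the worst ratio is $\min\{k,\lfloor n/2\rfloor\}$. This parallels the theorem of Roughgarden \cite{Rou06} that the worst Braess ratio of a single-commodity road network with $n$ vertices is $\lfloor n/2\rfloor$. In such road networks one edge accounts for a factor of at most $2$, see \cite{LRTW11}. Here one product at one node accounts for the whole ratio.

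Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:abs} presents the paradox and Section~\ref{sec:sev} determines its size. Correlated equilibria are treated in Section~\ref{sec:med} and networks without source nodes in Section~\ref{sec:nosource}. Section~\ref{sec:conc} lists two remaining questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Strategic games}

All games are finite. Player $i$ has a strategy set $S_i$ and receives the payoff $p_i(s)$ in the joint strategy $s=(s_i,s_{-i})$. For a distribution $\mu$ on joint strategies, $p_i(\mu)$ is his expected payoff and $\SW(\mu):=\sum_i p_i(\mu)$ is the \defn{social welfare}. We call $\mu$ a \defn{correlated equilibrium} if
\begin{equation}\label{eq:ce}
\sum_{s:\,s_i=t}\mu(s)\bigl(p_i(s)-p_i(t',s_{-i})\bigr)\ge0
\qquad\text{for all $i$ and all $t,t'\in S_i$.}
\end{equation}
A \defn{mixed Nash equilibrium} is a correlated equilibrium that is a product $x=(x_i)_i$ of independent distributions. Equivalently, each $x_i$ uses only best responses to $x_{-i}$. If it is concentrated on one joint strategy, it is a \defn{pure Nash equilibrium}. By Nash's theorem a mixed Nash equilibrium always exists.

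An \defn{improvement path} is a maximal sequence of joint strategies in which each step changes the strategy of one player and strictly raises his payoff.

\subsection{Social networks}

A \defn{network} $\net$, in the sense of \cite{AM11,SA15}, has the following components.
\begin{itemize}
\item A finite directed graph without loops, with a weight $w_{ji}\in[0,1]$ on each edge $j\to i$. The set $N(i)$ of \defn{neighbours} of $i$ consists of the nodes $j$ with $j\to i$, and $\sum_{j\in N(i)}w_{ji}\le1$.
\item A finite set $\mathcal P$ of \defn{products}, and a non-empty set $P(i)\subseteq\mathcal P$ for each node $i$.
\item A \defn{threshold} $\theta(i,t)\in(0,1]$ for each node $i$ and each $t\in P(i)$.
\end{itemize}
A node without neighbours is a \defn{source node}. We call every other node a \defn{consumer}. An \defn{expansion} $\net'$ of $\net$ adds one product of $\mathcal P$, with a threshold, to one set $P(i)$. We write $P'(i)$ for the product sets of $\net'$.

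\subsection{Social network games}

In the game $\game(\net)$ of \cite{SA15}, node $i$ chooses from $P(i)\cup\{t_0\}$. The strategy $t_0$ means abstention and pays $0$. A source node that chooses a product gets a constant $c_0>0$. The \defn{support} of a product $t$ at a consumer $i$ in $s$ is
\[
\sum_{j\in N(i):\,s_j=t}w_{ji},
\]
and if $i$ chooses $t$ he gets this support minus $\theta(i,t)$.

In every correlated equilibrium all expected payoffs are non-negative, and each source node chooses a product with probability $1$. So a source node can never lose. A source node with a single product acts as a fixed private preference of the consumers it points to.

A game has the \defn{join the crowd} property if its payoffs have the form
\[
p_i(s)=f_i\bigl(s_i,\{j\mid s_j=s_i\}\bigr),
\]
where $f_i(t,B)\le f_i(t,B')$ whenever $B\subseteq B'$.

\section{Absolutely vulnerable networks}\label{sec:abs}

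Let $\net$ be a network with at least one consumer. We call an expansion $\net'$ \defn{harmful} if $p_i(x)>p_i(x')$ for every consumer $i$, every mixed Nash equilibrium $x$ of $\game(\net)$ and every mixed Nash equilibrium $x'$ of $\game(\net')$. If a harmful expansion exists, $\net$ is \defn{absolutely vulnerable}.

\begin{example}\label{ex:main}
There are three products $a,b,c$ and three source nodes $A,B,C$, with the product sets $\{a\},\{b\},\{c\}$. The consumers $1,\dots,5$ have
\[
P(1)=\{a\},\quad P(2)=P(5)=\{a,c\},\quad P(3)=\{b,c\},\quad P(4)=\{a,b\}.
\]
The expansion $\net'$ adds $b$ to node $1$. We measure weights and thresholds in units of $1/100$. Every threshold is half a unit. The edges from the source nodes have the weights
\[
w_{A1}=1,\quad w_{B1}=30,\quad w_{C2}=10,\quad w_{B3}=1,\quad w_{A4}=1,\quad w_{A5}=6.
\]
The edges between consumers run in both directions, with $w_{ij}=w_{ji}$:
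\[
w_{12}=30,\ \ w_{13}=2,\ \ w_{23}=10,\ \ w_{25}=9,\ \ w_{34}=10,\ \ w_{35}=4,\ \ w_{45}=8.
\]
No node receives more than $63$ units in total.

Let $a_j,b_j,c_j$ be the probabilities with which node $j$ chooses $a,b,c$. When the source nodes choose their products, the expected supports are as follows.
\[
\begin{array}{c|ccc}
\text{node}&a&b&c\\\hline
1&1+30a_2&30+2b_3&\\
2&30a_1+9a_5&&10+10c_3+9c_5\\
3&&1+2b_1+10b_4&10c_2+4c_5\\
4&1+8a_5&10b_3&\\
5&6+9a_2+8a_4&&9c_2+4c_3
\end{array}
\]
\end{example}

Nodes that pass on a signal by switching between two products already occur in the triangle network of \cite{SA15} and in the cascades of \cite{RN16}. Here they make each of two profitable agreements undermine itself. If $1$ and $2$ agree on $a$, then $3$ adopts $b$, which in $\net'$ draws $1$ away. If $2$ chooses $c$, and $3$ and $4$ agree on $b$, then $5$ adopts $c$, which draws $3$ away. The weights are chosen so that randomizing cannot save either agreement.

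\begin{theorem}\label{thm:main}
For the networks of Example~\ref{ex:main}:
\begin{itemize}
\item[(i)] each of $\game(\net)$ and $\game(\net')$ has exactly one mixed Nash equilibrium, and it is pure;
\item[(ii)] every consumer is strictly worse off in the equilibrium of $\game(\net')$, so $\net$ is absolutely vulnerable;
\item[(iii)] in both games every improvement path is finite.
\end{itemize}
\end{theorem}

\begin{proof}
$(i)$ Every consumer has a product with support at least $1$ from a source node. So nobody uses $t_0$ in an equilibrium of either game. As the thresholds are equal, a consumer uses only products of maximal expected support. Equilibria exist, so it suffices to show that each game has only one candidate.

In $\game(\net)$ we have $a_1=1$. At node $2$ the support of $a$ is at least $30$ and that of $c$ at most $29$, so $a_2=1$. The table now gives $a_5=1$ and $b_3=1$, and then $b_4=1$ because $10>9$. So the consumers play
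\[
s=(a,a,b,b,a).
\]

Now take an equilibrium of $\game(\net')$ and suppose that $a_1>0$. Then $1+30a_2\ge30+2b_3$, so $a_2\ge29/30$ and $b_3\le1/2$. At node $5$ the support of $c$ is at most $9/30+4<6$, so $c_5=0$. At node $3$ the support of $c$ is then at most $10/30<1$, so $b_3=1$, a contradiction. Hence $b_1=1$. At node $2$ the support of $a$ is now at most $9<10$, so $c_2=1$.

Suppose next that $b_3>0$. Then $3+10b_4\ge10+4c_5$, so $b_4\ge7/10$ and $c_5\le3/4$. At node $5$ the support of $a$ is at most $6+24/10<9$, so $c_5=1$, again a contradiction. Hence $c_3=1$. This gives $a_4=1$, and then $a_5=1$ because $14>13$. So the consumers play
\[
s'=(b,c,c,a,a).
\]

$(ii)$ The supports of the chosen products are $(31,39,11,10,15)$ in $s$ and $(30,20,10,9,14)$ in $s'$.

$(iii)$ Each source node moves at most once. While the source nodes do not move, consider the following sum. Count $w_{ij}$ once for each unordered pair of adjacent consumers who choose the same product. For each consumer who chooses a product, add its support from the source nodes and subtract the threshold. Since $w_{ij}=w_{ji}$, a move of a consumer changes this sum by exactly the change of his payoff. So the sum is an exact potential in the sense of \cite{MS96}, and it can increase only finitely often.
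\end{proof}

Thus adding $b$ leads to $s'$ from every starting point and under every order of moves. Withdrawing $b$ leads back to $s$, so the example also gives the dual paradox of \cite{AMS13} with unique equilibria.

Neither the number of products nor the number of source nodes can be lowered. The proof is a variant of the two-product arguments in \cite[Theorem 4]{SA15} and \cite[Theorem 6]{AMS13}.

\begin{theorem}\label{thm:three}
If a set $T$ of at most two products meets the product set of every source node of $\net$, then $\net$ is not absolutely vulnerable. So an absolutely vulnerable network has at least three source nodes and at least three products.
\end{theorem}

\begin{proof}
Fix an expansion $\net'$. After adding unused products if necessary, write $T=\{a,b\}$, where the added product is not $a$. Fix each source node at one of its original products in $T$. Restrict the consumers to their available strategies among $a<t_0<b$, and order joint strategies componentwise. Products outside $T$ have no support in these joint strategies, so they are never best responses of a consumer.

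Let $F$ and $F'$ replace the strategy of every consumer by his greatest best response in $\game(\net)$ and $\game(\net')$, respectively. When the joint strategy increases, the payoff for $b$ weakly rises and the payoff for $a$ weakly falls. So both maps are monotone. Also $F\le F'$, and the fixed points of each map are pure Nash equilibria of its game.

Iterating $F$ from the least joint strategy gives a fixed point $s$. If $s$ is an equilibrium of $\game(\net')$, the expansion is not harmful. Otherwise $b$ was added to a consumer $i$ with $p_i(b,s_{-i})>p_i(s)$. Iterating $F'$ from $s$ gives an equilibrium $s'\ge s$ of $\game(\net')$, and
\[
p_i(s')\ge p_i(b,s'_{-i})\ge p_i(b,s_{-i})>p_i(s).\qedhere
\]
\end{proof}

\section{Networks with large losses}\label{sec:sev}

The losses in Example~\ref{ex:main} are small. We now determine how much all consumers can lose at once. Recall that the payoff of a consumer is always below $1$.

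\begin{theorem}\label{thm:half}
\mbox{}
\begin{itemize}
\item[(i)] In a harmful expansion, the node that receives the product is a consumer and loses less than $1/2$, whichever mixed Nash equilibria are compared.
\item[(ii)] For every $\eps>0$ there are a network with three source nodes, five consumers, three products and a constant threshold, and an expansion of it, such that both games have a unique mixed Nash equilibrium, and every consumer loses more than $1/2-\eps$ and is left with less than $\eps$.
\end{itemize}
\end{theorem}

\begin{proof}
$(i)$ Let $t$ be added to node $i$ and let $x$ be a mixed Nash equilibrium of $\game(\net)$. It is not an equilibrium of $\game(\net')$, so $i$ is a consumer and $p_i(t,x_{-i})>p_i(x)$. Take $t'$ with $x_i(t')>0$. If $t'=t_0$, then $p_i(x)=0$. Otherwise the expected supports of $t$ and $t'$ sum to at most $1$, so
\[
2p_i(x)<p_i(t',x_{-i})+p_i(t,x_{-i})<1.
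\]
The claim follows because equilibrium payoffs are non-negative.

$(ii)$ Choose $0<\eta<\min\{1/10,\eps/3\}$ and put
\[
W:=\tfrac12-2\eta,\qquad\beta:=\eta-\eta^2,\qquad\gamma:=\eta-\eta^3.
\]
Keep the nodes, the product sets and the added product of Example~\ref{ex:main}. Let every threshold be $\eta/4$. The edges are now directed. The table lists the neighbours of each consumer with their weights, followed by the expected supports.
{\small
\[
\begin{array}{c|l|ccc}
&\text{neighbours}&a&b&c\\\hline
1&A{:}\,\eta,\ B{:}\,2\eta,\ 2{:}\,W,\ 3{:}\,W&\eta+Wa_2&2\eta+Wb_3&\\
2&C{:}\,\eta,\ 1{:}\,W&Wa_1&&\eta\\
3&B{:}\,\beta,\ 2{:}\,\eta,\ 4{:}\,W,\ 5{:}\,W&&\beta+Wb_4&\eta c_2+Wc_5\\
4&A{:}\,\eta,\ 3{:}\,W&\eta&Wb_3&\\
5&1{:}\,W,\ 2{:}\,\gamma,\ 4{:}\,\eta&Wa_1+\gamma a_2+\eta a_4&&\gamma c_2
\end{array}
\]}
The incoming weights of each node sum to less than $1$. In an equilibrium, nodes $1,\dots,4$ do not use $t_0$ because of their edges from source nodes. So $a_2+c_2=1$, and node $5$ has a product with support at least $\gamma/2>\eta/4$. Hence it does not use $t_0$ either.

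In $\game(\net)$, from $a_1=1$ we obtain in turn $a_2=1$, $a_5=1$, $b_3=1$ and $b_4=1$.

In $\game(\net')$ suppose that $a_1>0$. Then $Wa_2\ge\eta+Wb_3$, so $a_2>2\eta$ and $b_3<1$. Since node $2$ uses $a$, we have $Wa_1\ge\eta>\gamma$, and so $c_5=0$. The support of $c$ at node $3$ is therefore less than $\eta(1-2\eta)<\beta$. So $b_3=1$, a contradiction. Hence $b_1=1$ and $c_2=1$.

Suppose that $b_3>0$. Then $Wb_4\ge\eta^2+Wc_5$, so $b_4>2\eta^2$ and $c_5<1$. The support of $a$ at node $5$ is less than $\eta(1-2\eta^2)<\gamma$. So $c_5=1$, a contradiction. Hence $c_3=1$, then $a_4=1$, and finally $a_5=1$ because $\eta>\gamma$.

So the unique equilibria are again $(a,a,b,b,a)$ and $(b,c,c,a,a)$. The supports of the chosen products fall from
\[
(W+\eta,\ W,\ W+\beta,\ W,\ W+\gamma)\qquad\text{to}\qquad(2\eta,\ \eta,\ \eta,\ \eta,\ \eta).
\]
Every consumer loses at least $W-\eta=1/2-3\eta$ and keeps less than $2\eta$.
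\end{proof}

\section{Networks with a mediator}\label{sec:med}

Having passed from pure to mixed equilibria, it is natural to try the next step and allow a mediator who sends correlated recommendations. We show that the paradox then fails in every network, whatever the number of products.

\begin{theorem}\label{thm:ce}
Let $\net'$ be an expansion of $\net$ and $x$ a mixed Nash equilibrium of $\game(\net)$. For a strategy $t$, let $B_t$ be the set of consumers $i$ with $x_i(t)>0$. If $B_t\ne\emptyset$, then $\game(\net')$ has a correlated equilibrium $\mu$ such that $p_i(\mu)\ge p_i(x)$ for some $i\in B_t$. If $x$ is pure, one $\mu$ has this property for all non-empty sets $B_t$ at once.
\end{theorem}

The theorem rests on a lemma that uses nothing but the join the crowd property. Each group receives a coin that only its members see, and on heads they all choose the same strategy. We choose the bias so that either the coin always shows heads, or some member has an alternative as good as the group's strategy on heads. On tails that alternative can only be better.

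\begin{lemma}\label{lem:coins}
Consider a finite game with the join the crowd property, given by functions $f_i$, in which each player has at least two strategies. Let $B_1,\dots,B_m$ be disjoint non-empty sets of players, and let $\tau_j$ be a strategy available to all members of $B_j$. Then there is a correlated equilibrium $\mu$ such that each $B_j$ contains a player $i$ with $p_i(\mu)\ge f_i(\tau_j,B_j)$.
\end{lemma}

\begin{proof}
Given mixed strategies $y=(y_i)_i$ and $\lambda\in[0,1]^m$, define a distribution $\mu(y,\lambda)$ as follows. Each player $i$ draws a strategy from $y_i$, and for each $j$ a coin shows heads with probability $\lambda_j$. All these draws are independent. If coin $j$ shows heads, the strategies of all members of $B_j$ are overwritten by $\tau_j$.

For $i\in B_j$ and $t\in S_i$, let $H_i(t)$ and $T_i(t)$ be the expectations of $p_i(t,s_{-i})$ when coin $j$ is set to heads and to tails, respectively. For a player $i$ outside all groups, let $T_i(t)$ be the expectation of $p_i(t,s_{-i})$. These are polynomials in $(y,\lambda)$. For $i\in B_j$ the join the crowd property gives
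\begin{equation}\label{eq:crowd}
H_i(\tau_j)\ge f_i(\tau_j,B_j)
\qquad\text{and}\qquad
T_i(t)\ge H_i(t)\ \text{ for }t\ne\tau_j.
\end{equation}
The second inequality holds because overwriting strategies by $\tau_j$ can only shrink the set of players who choose $t$. Define the continuous functions
\[
g_j(y,\lambda):=\min\{H_i(\tau_j)-H_i(t)\mid i\in B_j,\ t\in S_i\setminus\{\tau_j\}\}.
\]

Map $(y,\lambda)$ to the set of all $(y',\lambda')$ such that each $y'_i$ is concentrated on maximizers of $T_i$ and each $\lambda'_j$ maximizes $\lambda'_j\,g_j(y,\lambda)$ over $[0,1]$. This correspondence on a compact convex set has non-empty convex values and a closed graph. By Kakutani's theorem it has a fixed point $(y,\lambda)$. At this point $\lambda_j>0$ implies $g_j\ge0$, and $\lambda_j<1$ implies $g_j\le0$. Put $\mu:=\mu(y,\lambda)$.

For $i\in B_j$ the left-hand side of \eqref{eq:ce} equals
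\[
\lambda_j\,\mathbf 1[t=\tau_j]\,\bigl(H_i(t)-H_i(t')\bigr)
+(1-\lambda_j)\,y_i(t)\,\bigl(T_i(t)-T_i(t')\bigr),
\]
and both terms are non-negative. For a player outside the groups it equals $y_i(t)(T_i(t)-T_i(t'))\ge0$. So $\mu$ is a correlated equilibrium. Moreover, for $i\in B_j$,
\[
p_i(\mu)=\lambda_jH_i(\tau_j)+(1-\lambda_j)\max_tT_i(t).
\]
If $\lambda_j=1$, then by \eqref{eq:crowd} every $i\in B_j$ gets at least $f_i(\tau_j,B_j)$. If $\lambda_j<1$, then $g_j\le0$, so $H_i(t)\ge H_i(\tau_j)$ for some $i\in B_j$ and some $t\ne\tau_j$. By \eqref{eq:crowd},
\[
T_i(t)\ge H_i(t)\ge H_i(\tau_j)\ge f_i(\tau_j,B_j),
\]
and hence $p_i(\mu)\ge f_i(\tau_j,B_j)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ce}]
In $\game(\net')$ let the source nodes play independently according to $x$, which is optimal for them. Averaging over their choices gives a game between the consumers. It has the join the crowd property, with $f_i(t_0,B)=0$ and, for a product $t$,
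\[
f_i(t,B)=\sum_{j\in N(i)\cap B}w_{ji}
+\sum_{\substack{j\in N(i)\\ j\text{ a source node}}}w_{ji}\,x_j(t)-\theta(i,t).
\]
A correlated equilibrium of this game, combined with the independent choices of the source nodes, is a correlated equilibrium of $\game(\net')$.

Let $i\in B_t$. In $\game(\net)$ the strategy $t$ is a best response of $i$ to $x_{-i}$, and no consumer outside $B_t$ uses it. So $p_i(x)=p_i(t,x_{-i})\le f_i(t,B_t)$. Now apply Lemma~\ref{lem:coins} to the single group $B_t$. If $x$ is pure, the non-empty sets $B_t$ are disjoint and we apply the lemma to all of them together.
\end{proof}

\begin{corollary}
Let $\net'$ be an expansion of a network $\net$ with at least one consumer. Then there are correlated equilibria $\mu$ of $\game(\net)$ and $\mu'$ of $\game(\net')$, and a consumer $i$, with $p_i(\mu')\ge p_i(\mu)$. If $\net'$ is harmful, then $\game(\net')$ has a correlated equilibrium that is not a Nash equilibrium, so it is not solvable by iterated elimination of strictly dominated strategies.
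\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:ce} to any mixed Nash equilibrium of $\game(\net)$. If $\net'$ is harmful, the resulting correlated equilibrium cannot be a mixed Nash equilibrium. A game solvable by iterated strict dominance has only one correlated equilibrium, and it is pure.
\end{proof}

One cannot promise to protect more than one user of a product. Let node $1$, with $P(1)=\{a\}$, have edges of weights $1/4$ and $1/2$ from source nodes with the products $a$ and $b$. Let any number of further nodes have the product set $\{a\}$ and only an edge of weight $1$ from node $1$. Take all thresholds equal to $1/8$. Initially all consumers choose $a$. Once $b$ is added to node $1$, it chooses $b$ in every correlated equilibrium, and all other consumers drop from $7/8$ to $0$.

\section{Networks without source nodes}\label{sec:nosource}

By Theorem~\ref{thm:three}, networks without source nodes are not absolutely vulnerable. An expansion can nevertheless destroy all their equilibria of high social welfare. The next result gives the exact extent.

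\begin{theorem}\label{thm:ratio}
Let $n\ge4$, $k\ge2$ and $m:=\min\{k,\lfloor n/2\rfloor\}$.
\begin{itemize}
\item[(i)] Let $\net$ be a network without source nodes, with at most $n$ nodes and at most $k$ products, and let $\net'$ be an expansion. For every correlated equilibrium $\mu$ of $\game(\net)$ there is a pure Nash equilibrium $s'$ of $\game(\net')$ with $\SW(\mu)\le m\cdot\SW(s')$.
\item[(ii)] For every $\delta>0$ there are a network $\net$ without source nodes, with $2m$ nodes and $m$ products, an expansion $\net'$, and a pure Nash equilibrium $s$ of $\game(\net)$, such that $\SW(s)>(m-\delta)\cdot\SW(\mu')$ for every correlated equilibrium $\mu'$ of $\game(\net')$.
\end{itemize}
\end{theorem}

So the supremum of the ratio between the best equilibrium welfare before and after an expansion is $m$, for each of the three equilibrium notions. Part $(i)$ follows quickly from the self sustaining sets used in \cite{SA15} and \cite[Section 7]{AMS13}.

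\begin{proof}[Proof of Theorem~\ref{thm:ratio}(i)]
Say that a set $X$ of nodes sustains a product $t$ if every $i\in X$ has $t\in P'(i)$ and $\sum_{j\in N(i)\cap X}w_{ji}\ge\theta(i,t)$. Such sets are closed under union, so there is a greatest one, $X_t$, possibly empty. In the joint strategy $s^t$ let the nodes of $X_t$ choose $t$ and the others $t_0$. This is a Nash equilibrium of $\game(\net')$. Indeed, all payoffs are non-negative, the other products have no support, and a node that gained by moving to $t$ could be added to $X_t$.

By \eqref{eq:ce} with $t'=t_0$, the nodes that choose $t$ with positive probability under $\mu$ sustain $t$, so they lie in $X_t$. Take $s$ with $\mu(s)>0$. A node that chooses $t$ in $s$ gets at most its payoff in $s^t$. So the users of $t$ get at most $\SW(s^t)$ together. A product with only one user contributes a negative amount, and at most $m$ products have two or more users. Hence $\SW(s)\le m\max_t\SW(s^t)$, and it remains to average over $s$.
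\end{proof}

The proof shows that a user of $t$ in an old pure equilibrium loses nothing in $s^t$, as claimed in the introduction. It also shows what part $(ii)$ calls for. Before the expansion $m$ products must coexist, each on just two nodes. Afterwards the welfare of at most one of these pairs may survive. There are no spare nodes, so the pairs that lose their product must themselves prevent the others from coexisting. We organize this by a rotational tournament.

Put $r:=\lfloor(m-1)/2\rfloor$ and $q:=2r+1$, so that $q=m$ or $q=m-1$. For $i,j\in\{1,\dots,m\}$ write $i\rhd j$ if $j-i$ is congruent modulo $q$ to one of $1,\dots,r$. Call $e$ a \defn{guard} of $d$ if $r\ge1$ and $d-e\equiv r\pmod q$.

\begin{lemma}\label{lem:tour}
\mbox{}
\begin{itemize}
\item[(a)] The relation $\rhd$ is irreflexive and asymmetric, and $1\rhd m$ does not hold. If $i\ne j$ and $\{i,j\}\ne\{1,m\}$, then $i\rhd j$ or $j\rhd i$.
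\item[(b)] If $e$ is a guard of $d$, then $e\rhd d$ and $\{j\mid j\rhd e\}=\{j\mid d\rhd j\}$.
\item[(c)] Let $D\subseteq\{1,\dots,m\}$ with $\{1,m\}\not\subseteq D$. Suppose that whenever $c,d\in D$ and $d\rhd c$, all guards of $d$ lie in $D$. Then $|D|\le1$.
\end{itemize}
\end{lemma}

\begin{proof}
$(a)$ Of a non-zero residue and its negative, exactly one lies in $\{1,\dots,r\}$. The only distinct indices that can be congruent are $1$ and $m$. For even $m$ we have $m-1\equiv0$, and for odd $m$ we have $m-1=2r>r$.

$(b)$ The first claim is immediate. Modulo $q$, we have $e-j\in\{1,\dots,r\}$ iff $d-j\in\{r+1,\dots,2r\}$ iff $j-d\in\{1,\dots,r\}$.

$(c)$ If $|D|\ge2$, then by $(a)$ there are $c,d\in D$ with $d\rhd c$, and so $r\ge1$. Every residue occurs in $\{1,\dots,m\}$, so every index has a guard. Each guard $e$ of $d$ lies in $D$ and satisfies $e\rhd d$, so the hypothesis applies again to $e$. By induction $D$ contains every index congruent to $d-\ell r$ for some $\ell\ge1$. Since $\gcd(r,q)=1$, it contains all indices, a contradiction.
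\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}(ii)]
The products are $t_1,\dots,t_m$ and the nodes are $u_1,h_1,\dots,u_m,h_m$. In $\net'$ put
\[
P'(u_i):=\{t_i\}\cup\{t_j\mid i\rhd j\},\qquad
P'(h_i):=\{t_i\}\cup\{t_j\mid j\rhd i\},
\]
and also put $t_1$ into $P'(u_m)$ if it is not there yet. The network $\net$ is obtained by removing $t_1$ from $u_m$. By Lemma~\ref{lem:tour}$(a)$,
\begin{equation}\label{eq:common}
P'(u_i)\cap P'(h_i)=\{t_i\}\qquad\text{for all }i.
\end{equation}
For a small $\eps>0$ the edges are
\[
\begin{array}{lll}
u_i\to h_i&\text{of weight }1/2&\text{for all }i,\\
h_i\to u_i&\text{of weight }\eps^3&\text{for all }i,\\
u_c\to h_e&\text{of weight }\eps^2&\text{whenever }c\rhd e,\\
h_e\to u_d&\text{of weight }\eps^2&\text{whenever $e$ is a guard of $d$,}\\
u_1\to u_m&\text{of weight }\eps^2.&
\end{array}
\]
We set $\theta(h_i,t_i):=1/2-\eps$, and all other thresholds equal $\eps^4$. For small $\eps$ this is a network without source nodes. The constants in the $O$-notation below depend only on $m$. By Lemma~\ref{lem:tour}$(a)$ and $(b)$, the node $h_d$ is the only neighbour of $u_d$ to which $t_d$ is available.

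\medskip\noindent\emph{Before the expansion.}
In $s$ let $u_i$ and $h_i$ choose $t_i$ for all $i$. Then $h_i$ gets $\eps$, while each of its other products has support $\eps^2$. The node $u_i$ gets $\eps^3-\eps^4>0$, and its neighbours other than $h_i$ choose products that are not available to it in $\net$. So $s$ is a Nash equilibrium of $\game(\net)$, and $\SW(s)>m\eps$.

\medskip\noindent\emph{After the expansion.}
Let $\mu'$ be a correlated equilibrium of $\game(\net')$. We use \eqref{eq:ce} to bound the probability $\pi$ of each event of the following three kinds.
\begin{itemize}
\item[(E1)] The node $h_e$ chooses $t_e$ and $u_e$ does not.

When $h_e$ chooses $t_e$, it gets at most $\eps+m\eps^2$, and in this event at most $\eps+m\eps^2-1/2$. The deviation from $t_e$ to $t_0$ gives $\pi\le2(\eps+m\eps^2)$.

\item[(E2)] For given $c\rhd e$, the node $u_c$ chooses $t_c$ and $h_e$ chooses $t_0$.

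The deviation of $h_e$ from $t_0$ to $t_c$ gains at least $\eps^2\pi-\eps^4$ in expectation. So $\pi\le\eps^2$.

\item[(E3)] The node $u_d$ chooses $t_d$, and a given neighbour of $u_d$ other than $h_d$ chooses a given product $t\in P'(u_d)$.

The support of $t_d$ at $u_d$ never exceeds $\eps^3$, and all thresholds of $u_d$ are equal. The deviation from $t_d$ to $t$ therefore gains at least $\eps^2\pi-\eps^3$. So $\pi\le\eps$.
\end{itemize}
Hence with probability $1-O(\eps)$ none of these events occurs.

For a joint strategy let $D:=\{i\mid u_i\text{ chooses }t_i\}$. We claim that $|D|\le1$ if none of the events occurs. By (E3), applied to the edge $u_1\to u_m$, we have $\{1,m\}\not\subseteq D$. Let $c,d\in D$ with $d\rhd c$, and let $e$ be a guard of $d$. By Lemma~\ref{lem:tour}$(b)$ we have $c\rhd e$, so by (E2) the node $h_e$ does not choose $t_0$. By the same lemma all products of $h_e$ other than $t_e$ are available to $u_d$, so by (E3) it chooses none of them. Thus $h_e$ chooses $t_e$, and (E1) gives $e\in D$. The claim now follows from Lemma~\ref{lem:tour}$(c)$. So the expectation of $|D|$ under $\mu'$ is at most $1+O(\eps)$.

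In every joint strategy each $u_i$ gets at most $O(\eps^2)$. By \eqref{eq:common}, the edge $u_i\to h_i$ contributes to the payoff of $h_i$ only if both nodes choose $t_i$. So $h_i$ gets at most $\eps+m\eps^2$ if $i\in D$, and at most $m\eps^2$ otherwise. The social welfare is therefore at most $\eps|D|+O(\eps^2)$, and
\[
\SW(\mu')\le\eps+O(\eps^2).
\]
This bound is uniform in $\mu'$. Since $\SW(s)>m\eps$, any sufficiently small $\eps$ will do.
\end{proof}

\section{Conclusions}\label{sec:conc}

The paradox found by Apt, Markakis and Simon need not be a failure of equilibrium selection. With three source nodes and three products, one new option can replace the only Nash equilibrium by one in which every consumer has lost almost everything. Two things prevent this. A mediator can always protect one user of each product of an old pure equilibrium. And without source nodes some equilibrium retains a $1/\min\{k,\lfloor n/2\rfloor\}$ share of the old welfare, a guarantee that no mediator can improve.

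Two questions remain. The network of Theorem~\ref{thm:half} is directed, and we do not know the largest common loss when the weights between consumers are symmetric, as in Example~\ref{ex:main}. Further, Lemma~\ref{lem:coins} relies on a fixed point theorem, and we do not know whether a correlated equilibrium as in Theorem~\ref{thm:ce} can be found in polynomial time.

\end{document}
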